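\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{notation}[thm]{Notation}
\newtheorem{alg}{Algorithm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Nm}{Nm}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\Der}{Der}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathbb A}
\newcommand{\g}{\mathfrak g}
\newcommand{\cE}{\mathcal E}
\newcommand{\tE}{\widetilde E}

\title{Single-exponential degree and complexity bounds\\ for all identifiable functions of rational ODE models}
\author{Claude}
\date{Autonomous unpublished manuscript}

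\begin{document}
\maketitle

\begin{abstract}
The functions of the parameters of a rational ODE model that can be recovered from one generic experiment form a field. Ovchinnikov, Pillay, Pogudin, and Scanlon described this field as an intersection of two fields and computed it by an iteration for which no degree or complexity bound was given. Our first main result replaces the intersection with an explicit formula for generators, which uses no input-output equations. Our second main result is quantitative. For a model of degree $D$ with $n\geqslant1$ states and $\ell\geqslant1$ parameters, put $s=n+\ell$. We prove that the field has $\ell+1$ generators of degree $(sD)^{O(s)}$. A Monte Carlo algorithm finds them as a straight-line program in $(sD)^{O(s)}$ arithmetic operations, and as expanded fractions in lowest terms in $(sD)^{O(s\ell)}$ operations, in both cases times a polynomial in the size of the model. For $\ell\geqslant2$ and $D\geqslant s$, we show that the degree bound and the cost of the expanded form are optimal up to constant factors in the exponents.
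\end{abstract}

\noindent\emph{Keywords:} parameter identifiability, rational function fields, degree bounds, Lie brackets, zero estimates

\section{Introduction}

This paper is about the cost of finding everything that one experiment reveals about the parameters of a rational ODE model. Informally, a rational function of the parameters $\bar\mu$ is identifiable if its value is determined by the noise-free input and output of one generic trajectory whose initial conditions are unknown. Such functions form a field $F\subset\C(\bar\mu)$. Generators of $F$ tell a modeler which quantities can be estimated, and they are a starting point for reparametrization.

The first algorithm that computes $F$ for every rational model is due to Ovchinnikov, Pillay, Pogudin, and Scanlon~\cite{OPPS21}. Their Theorem~11 states that $F=\C(\bar\mu)\cap F(\bar p)$, where the field $F(\bar p)$ is obtained from Wronskians of the monomials of the input-output equations $\bar p$. Their Algorithm~1 performs differential elimination and then intersects the two fields by an iteration of Binder~\cite{Binder}. The iteration is proved to terminate, but neither its cost nor the degrees of its output are bounded there.

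Later work has addressed neighboring problems. The coefficients of $\bar p$ generate the field of functions identifiable from \emph{many} experiments~\cite[Theorem~19]{OPPS21}, which may be larger than $F$. The number of experiments needed is estimated up to one in~\cite{OPPS22}. Faster elimination, with a sufficient test for the two fields to agree, is given in~\cite{DGHP}, and the supports of input-output equations are bounded in~\cite{MP,JL}. The observable functions of parameters \emph{and states} are computed in~\cite{DPR}, and a given set of generators can be simplified by~\cite{DP}. To our knowledge, computing $F$ itself in general has continued to require the intersection step, and the following questions have been open:
\begin{enumerate}[label=(Q\arabic*),itemsep=0pt]
\item\label{q1} Can generators of $F$ be written down without intersecting fields?
\item\label{q2} How large must they be, and how long does it take to find them?
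\end{enumerate}
Let the model have degree $D$, $n\geqslant1$ states, and $\ell\geqslant1$ parameters, and put $s=n+\ell$. Our answers are as follows.
\begin{itemize}[itemsep=0pt]
\item Theorem~\ref{thm:formula} answers~\ref{q1}. The field $F$ is generated by norms of polynomials read off from the kernels of Wronskians. The Wronskians are taken with respect to a derivation built from the model, which is not the time derivative.
\item Theorem~\ref{thm:main} gives upper bounds for~\ref{q2}. There are $\ell+1$ generators of degree $(sD)^{O(s)}$, for any numbers of inputs and outputs. Up to a polynomial in the size of the model, a Monte Carlo algorithm finds a straight-line program for them in $(sD)^{O(s)}$ arithmetic operations and expands them in $(sD)^{O(s\ell)}$ operations. The first cost is polynomial in the B\'ezout bound for the single system of Lie derivatives that one solves to test \emph{one} function.
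\item Theorem~\ref{thm:lower} gives lower bounds. For $\ell\geqslant2$ and $D\geqslant s$, the degree bound and the cost of the expanded form are optimal up to constant factors in the exponents.
\end{itemize}

The main difficulty is to keep the exponent of the degree linear in $s$. A function is identifiable when it is constant along chains of parameter values in which neighbors can produce the same data, and eliminating along a chain multiplies the degree bounds at each link. We instead work in the space of data, where changing one initial condition traces a rational curve of degree only $O(sD)$. These curves and their conjugates generate a foliation, and a zero estimate bounds the degree of its leaves.

Several ingredients come from elsewhere. The zero estimate adapts the product theorem of Nadel~\cite{Nadel} (see also~\cite{Campana,HK}), combined with Krener's accessibility argument~\cite{Krener}. Deducing algebraicity of a leaf from such an estimate is a known method~\cite{Bost}. Wronskians of monomials are a standard tool for finding first integrals~\cite{Pereira}, and generating invariants from a cross-section follows~\cite{HubertKogan}.

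Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:se} contains the main results and the algorithm, Section~\ref{sec:me} treats several experiments, and Section~\ref{sec:ex} gives examples. The upper bounds are proved in Appendices~\ref{app:main} and~\ref{app:cost}, and the lower bounds in Appendix~\ref{app:lower}. We have not implemented the algorithm and make no claim about its speed in practice.

\section{Basic notions and notation}\label{sec:prelim}

\subsection{Background and notation from algebra}

\begin{notation}
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item[]
\item The \emph{degree} of a tuple of rational functions is the least $d$ such that its entries can be written over a common denominator using polynomials of degree at most $d$. This applies in particular to a single function.
\item The \emph{locus} of a tuple $\bar a$ over a field $k$ is the zero set of all polynomials over $k$ vanishing at $\bar a$. An algebraic closure of $k$ is denoted by $\overline k$.
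\item The \emph{Wronskian} of $\varphi_1,\ldots,\varphi_k$ with respect to a derivation $\partial$ is the $k\times k$ matrix $(\partial^{i-1}\varphi_j)$.
\item A choice is \emph{generic} if it avoids a proper Zariski closed set, which may depend on the model and on earlier choices.
\item A \emph{straight-line program} is a sequence of arithmetic operations applied to variables, complex constants, and earlier results. The results are its \emph{nodes}. Cost is measured by the number of arithmetic operations and zero tests in $\C$ and of random bits.
\end{enumerate}
\end{notation}

\begin{lem}[cf.\ {\cite[Chapter~II, Section~1]{Kolchin}}]\label{lem:wr}
Let $\mathcal D$ be a set of derivations of a field $K$, let $L$ be their common field of constants, and let $\varphi_1,\ldots,\varphi_k\in K$. Consider the matrix with rows $(\theta\varphi_1,\ldots,\theta\varphi_k)$, where $\theta$ runs over all compositions of elements of $\mathcal D$, including the identity. Its kernel is spanned by the $L$-linear relations among the $\varphi_j$. If $\mathcal D=\{\partial\}$, the Wronskian has the same kernel.
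\end{lem}

\begin{proof}
The kernel is stable under $\mathcal D$. The derivative of a vector of its reduced echelon basis vanishes at all pivot positions, so it is zero. Thus this basis has entries in $L$. For one derivation, once a row depends on the preceding rows, so do all later ones.
\end{proof}

We use three standard facts, over algebraically closed fields of characteristic zero.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item\label{f:bez} The sum of the degrees of the components of an intersection of affine varieties is at most the product of their degrees~\cite{Heintz}.
\item\label{f:img} Taking the closure of the image under an affine-linear map does not increase the degree~\cite{Heintz}. The closure of the image of $\A^k$ under a tuple of degree at most $d$ has degree at most $d^k$.
\item\label{f:ber} For an irreducible affine variety of dimension $e\geqslant1$, there is a nonempty open set of $(e-1)$-tuples of hyperplanes that cut it in a geometrically irreducible curve~\cite[Th\'eor\`eme~6.3]{Jou}.
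\end{enumerate}

\subsection{Parameter identifiability for ODE models}

We consider models
\begin{equation}\label{eq:model}
\Sigma=\begin{cases}\bar x'=\bar f(\bar x,\bar\mu,\bar u),\\ \bar y=\bar g(\bar x,\bar\mu,\bar u),\end{cases}
\end{equation}
with $n\geqslant1$ states $\bar x$, $\ell\geqslant1$ constant parameters $\bar\mu$, inputs $\bar u$, and outputs $\bar y$. The entries of $\bar f$ and $\bar g$ are rational functions over $\C$, written over a common denominator $Q$. We say that $\Sigma$ has \emph{degree} $D\geqslant1$ if $Q$ and all the numerators have degree at most $D$ in $(\bar\mu,\bar x)$. By $\size(\Sigma)$ we mean the number of variables of $\Sigma$ plus the length of a given division-free program for these polynomials. Put
\[
s=n+\ell,\qquad \bar z=(\bar\mu,\bar x),\qquad K=\C(\bar z),\qquad \delta=(2s+1)D+1,\qquad \Delta=(s\delta)^s .
\]
Let $K\langle\bar u\rangle$ be the field of rational functions over $K$ in $\bar u,\bar u',\ldots$, with the derivation given by $\bar\mu'=0$ and $\bar x'=\bar f$. We identify $\bar y$ with $\bar g$, and write $\cE=\C\langle\bar y,\bar u\rangle$ for the differential subfield generated by the outputs and inputs.

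\begin{defn}[Identifiability, {\cite[Definition~7]{OPPS21}}]
The field of \emph{(single-experiment) identifiable functions} is $F=\C(\bar\mu)\cap\cE$. The \emph{observation field} is $E=K\cap\cE$, so that $F=\C(\bar\mu)\cap E$.
\end{defn}

This agrees with the analytic notion of identifiability by~\cite[Proposition~3.4]{HOPY}.

\section{Main result: Single-experiment identifiability}\label{sec:se}

\subsection{Preparation for Theorem~\ref{thm:formula}}\label{sec:prep}

We first remove the inputs. The next lemma is essentially known; it follows from~\cite[Theorem~4.1]{DPR}. We prove it in Appendix~\ref{app:obs} for completeness.

\begin{lem}\label{lem:obs}
Let $\bar o\subset K$ be obtained from $\bar y,\bar y',\ldots,\bar y^{(s)}$ by substituting generic complex numbers for $\bar u,\bar u',\ldots,\bar u^{(s)}$. Then $E=\C(\bar o)$, and the tuple $(\bar z,\bar o)$ has degree at most $\delta$.
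\end{lem}

The construction has four stages.
\begin{enumerate}
\item Choose a transcendence basis $w_1,\ldots,w_r$ of $E$ from $\bar o$. Complete it by entries $w_{r+1},\ldots,w_s$ of $\bar z$ to a transcendence basis $\bar w$ of $K$, and write $w_j=P_j/P_0$ with polynomials of degree at most $\delta$. Put $\tE=E(w_{r+1},\ldots,w_s)$ and $\nu=[K:\tE]$. By~\ref{f:bez}, $\nu\leqslant\delta^s$. Let $\Tr$ and $\Nm$ be the trace and the norm from $K$ to $\tE$.

\item For $\alpha$ in a basis of $K$ over $\tE$ and $1\leqslant i\leqslant n$, define
\begin{equation}\label{eq:xi}
\xi_{\alpha,i}=\sum_{j=1}^s\Tr\Big(\alpha\,\frac{\partial w_j}{\partial x_i}\Big)\frac{\partial}{\partial w_j}.
\end{equation}
Let $\mathcal D$ consist of these derivations and of $\partial/\partial w_j$ for $j>r$. Let $\g$ be the smallest $K$-space of derivations of $K$ that contains $\mathcal D$ and is closed under brackets. Put $e=\dim_K\g$, and let $L\subset K$ be the field of constants of $\g$.

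\item Choose generic affine-linear forms $\pi_1,\ldots,\pi_e$ in $\bar z$. Let $\partial\in\g$ be the derivation with $\partial\pi_i=\pi_i$ for all $i$.

\item For $c=0,1,\ldots,s\nu\Delta$, put $\lambda_c=z_1+cz_2+\dots+c^{s-1}z_s$. Take the least $d$ for which the Wronskian, with respect to $\partial$, of the monomials $\pi_1^i\lambda_c^j$ with $i+j\leqslant d$ is singular. Read a nonzero vector of its kernel as a polynomial $q_c(Y,T)\in K[Y,T]$, scaled to be monic in $T$. Put
\[
\rho_c(T)=\Nm\big(q_c(0,T)\big)\in\tE[T].
\]
\end{enumerate}

\subsection{Statement of main results}

\begin{thm}[Explicit generators]\label{thm:formula}
For every model~\eqref{eq:model} and generic choices in Section~\ref{sec:prep}, the derivation $\partial$ and the polynomials $q_c$ exist and are unique, and $\deg q_c\leqslant\Delta$. The field $F$ is generated over $\C$ by the coefficients of $\rho_0,\rho_1,\ldots,\rho_{s\nu\Delta}$.
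\end{thm}

All constants hidden in $O(\cdot)$ below are absolute.

\begin{thm}[Degrees and complexity]\label{thm:main}
Let $\Sigma$ be a model~\eqref{eq:model} of degree $D$, and let $0<\varepsilon\leqslant1/2$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item The field $F$ is generated over $\C$ by $\ell+1$ rational functions of degree $(sD)^{O(s)}$.
\item Algorithm~\ref{alg:main} returns, with probability at least $1-\varepsilon$, a straight-line program in $\bar\mu$ for such generators. Its cost is $\size(\Sigma)^{O(1)}(sD)^{O(s)}\log(1/\varepsilon)$.
\item With the same probability, such generators can be computed as expanded fractions in lowest terms at cost $\size(\Sigma)^{O(1)}(sD)^{O(s\ell)}\log(1/\varepsilon)$.
\end{enumerate}
\end{thm}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $n\geqslant1$, $\ell\geqslant2$, and $D\geqslant3$. In each part below there is a polynomial model of degree $D$ and size $O(s\log D)$, with $n$ states, $\ell$ parameters, and no inputs, such that $F\neq\C$ and the stated property holds.
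\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Every nonconstant element of $F$ has degree at least $(D-1)^{s-2}$. For $D\geqslant s$, this is at least $(sD)^{s/12}$.
\item If $D\geqslant s$, every nonconstant element of $F$, written in lowest terms, has at least $(sD)^{s\ell/72}$ monomials.
\end{enumerate}
\end{thm}

\begin{rem}
For $\ell\geqslant2$ and $D\geqslant s$, the worst-case degree of generators is therefore $(sD)^{\Theta(s)}$, and the worst-case cost of listing them in lowest terms is $(sD)^{\Theta(s\ell)}$. For fixed $D\geqslant3$, the two degree bounds differ by a factor $O(\log s)$ in the exponent. We prove no lower bound for straight-line programs.
\end{rem}

\subsection{An algorithm for computing all identifiable functions}

Elements of $K$ are stored as nodes of one growing straight-line program in $\bar z$. They are tested for zero by evaluation at one random point. Every generic choice is made at random.

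\begin{alg}[All identifiable functions]\label{alg:main}
\leavevmode
\begin{description}[itemsep=0pt]
\item[Input] A model $\Sigma$ as in~\eqref{eq:model} and its degree $D$.
\item[Output] A straight-line program for $\ell+1$ generators of $F$.
\end{description}
\begin{enumerate}[label=\textbf{(Step~\arabic*)},leftmargin=*,itemsep=0pt]
\item Compute $\bar o$. Select $\bar w$ by the Jacobian criterion, and obtain the $\partial/\partial w_j$ by inverting the Jacobian matrix.
\item Solve the system $P_j(\bar X)=w_jP_0(\bar X)$, $1\leqslant j\leqslant s$, $P_0(\bar X)\neq0$ over $K$, and keep the solutions with $\bar o(\bar X)=\bar o$. These are the conjugates of $\bar z$ over $\tE$, and they give access to $\Tr$ and $\Nm$.
\item Select from $\mathcal D$ a basis of its $K$-span. While the bracket of two basis elements lies outside the span, append one such bracket. The result is a basis of $\g$.
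\item Choose $\pi_1,\ldots,\pi_e$, and compute $\partial$ and all the $q_c$.
\item Compute all the $\rho_c$ and form $\ell+1$ generic linear combinations of their coefficients. Substitute generic numbers for $\bar x$ in the program, and return it.
\end{enumerate}
\end{alg}

\section{Multi-experiment identifiability}\label{sec:me}

Let $\Sigma_N$ consist of $N$ copies of $\Sigma$ that share $\bar\mu$ and have separate states and inputs. Let $F_N$ be its field of identifiable functions. The chain $F_1\subset F_2\subset\dots$ is constant from $N=\ell+1$ on~\cite[Corollary~3.2]{OPPS22}. The index at which it becomes constant is estimated up to one, in polynomial arithmetic time, in~\cite{OPPS22}. Our results give all the fields, and the exact index, in single-exponential time.

\begin{cor}\label{cor:me}
For every $N\geqslant1$, Theorem~\ref{thm:main} holds for $F_N$ with $s$ replaced by $\ell+Nn$. The least $N\geqslant1$ with $F_N=F_{\ell+1}$ can be found with probability at least $1-\varepsilon$ at cost $\size(\Sigma)^{O(1)}(sD)^{O(n\ell)}\log(1/\varepsilon)$.
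\end{cor}

The proof is at the end of Appendix~\ref{app:cost}.

\section{Examples}\label{sec:ex}

The first example shows the role of the brackets, and the second that of the traces and norms. For brevity we use convenient transcendence bases of $E$; this choice affects only the value of $\delta$.

\subsection{A model with an input}

The model
\[
x_1'=0,\qquad x_2'=x_1x_2+ax_1u+bu,\qquad y=x_2
\]
is~\cite[Example~14]{OPPS21}. Here $E=\C(x_1,x_2,ax_1+b)$. With $\bar w=(x_1,x_2,ax_1+b,a)$ we have $\nu=1$, and $\mathcal D$ consists of $\partial_{x_1}$, $\partial_{x_2}$, and $\partial_a-x_1\partial_b$. One bracket produces $\partial_b$. Hence $\g$ contains all derivations of $K$ over $\C$, and $F=\C$.

\subsection{Slow-fast ambiguity}

The following static model retains the ambiguity of the reaction network in~\cite[Section~5.2]{OPPS21}:
\[
x'=0,\qquad \bar y=(x,\ k_1+k_2,\ k_1k_2,\ k_2x+\beta k_1).
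\]
Take $\bar z=(k_1,k_2,\beta,x)$ and $\bar w=\bar y$. Then $\nu=2$, and the basis $1,k_1$ gives the derivations
\[
2\,\partial_{w_1}+(k_1+k_2)\,\partial_{w_4},\qquad (k_1+k_2)\,\partial_{w_1}+2k_1k_2\,\partial_{w_4}.
\]
They span the same space as $\partial_x$ and $\partial_\beta$. For $(\pi_1,\pi_2)=(x,\beta)$ we get $\partial=x\partial_x+\beta\partial_\beta$ and
\[
q_c=T-k_1-ck_2-(c^2\beta/x+c^3)Y,\qquad \rho_c=(T-k_1-ck_2)(T-k_2-ck_1).
\]
Thus $F=\C(k_1+k_2,k_1k_2)$.

\appendix

\section{Proofs of the formula and the degree bound}\label{app:main}

Throughout, $\sigma$ runs over the $\nu$ embeddings of $K$ into $\overline K$ over $\tE$. Derivations of $K$ are extended to $\overline K$ in the unique way. The coordinates on $\A^s$ are $\bar X$. For $h\in K$, we write $h(\bar X)$ for the same rational function in these coordinates.

\subsection{The observation field}\label{app:obs}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
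Put $\cE_i=\C\langle\bar u\rangle(\bar y,\ldots,\bar y^{(i-1)})$. The field $K\langle\bar u\rangle$ has transcendence degree $s$ over $\cE_0$, so $\cE_{i+1}$ is algebraic over $\cE_i$ for some $i\leqslant s$. Differentiating minimal polynomials shows that this $\cE_{i+1}$ is a differential field. Hence $\cE=\cE_{s+1}$.

For $i>s$, the derivation $\partial/\partial u_j^{(i)}$ kills $\bar y,\ldots,\bar y^{(s)}$, so it preserves $\cE$. The commutator of $\partial/\partial u_j^{(i+1)}$ with the time derivative is $\partial/\partial u_j^{(i)}$. Therefore all these partial derivatives preserve $\cE$.

Write a nonzero $\varphi\in\cE$ as $a/b$, where $a$ and $b$ are coprime polynomials over $K$ in the derivatives of $\bar u$ and some coefficient equals $1$. Up to scaling, $b\varphi-a=0$ is the only $K$-linear relation among the monomials of $a$ and the products of $\varphi$ with the monomials of $b$. By Lemma~\ref{lem:wr}, its coefficient vector spans the kernel of a matrix over $\cE$. So the coefficients of $a$ and $b$ lie in $E$, and consequently $\bar o\subset E$.

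Conversely, $E$ is finitely generated, being a subfield of $K$. Each generator is a quotient of two polynomials in $\bar y,\ldots,\bar y^{(s)}$ and the derivatives of $\bar u$. After comparing coefficients of the derivatives of $\bar u$ of order above $s$, we may assume that these do not occur. A generic substitution keeps the denominators nonzero, so $E\subset\C(\bar o)$.

Finally, by induction, $y_j^{(i)}$ is a polynomial of degree at most $(2i+1)D$ in $\bar z$ divided by $Q^{2i+1}$. The common denominator $Q^{2s+1}$ gives the degree bound.
\end{proof}

\subsection{The Lie algebra and its constants}

Define derivations of $\overline K$ by
\[
\xi_i^\sigma=\sum_{j=1}^s\sigma\Big(\frac{\partial w_j}{\partial x_i}\Big)\frac{\partial}{\partial w_j},
\]
and let $\Xi$ consist of all the $\xi_i^\sigma$ and of $\partial/\partial w_j$ for $j>r$.

\begin{lem}\label{lem:lie}
The elements of $\Xi$ and their iterated brackets span $\overline K\otimes_K\g$. Moreover, $e\geqslant n$, $F\subset L\subset\C(\bar\mu)$, and $\Nm(L[T])\subset F[T]$. The field $L$ is the algebraic closure of $F$ in $K$.
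\end{lem}

\begin{proof}
We have $\xi_{\alpha,i}=\sum_\sigma\sigma(\alpha)\xi_i^\sigma$, and the matrix $(\sigma(\alpha))$ is invertible. So $\Xi$ and $\mathcal D$ have the same $\overline K$-span, which gives the first claim. Taking $\sigma=\mathrm{id}$ shows that $\partial/\partial x_i\in\g$. Hence $e\geqslant n$ and $L\subset\C(\bar\mu)$.

The field $\tE$ is algebraic over $\C(\bar w)$, so it is preserved by every $\partial/\partial w_j$ and by every element of $\mathcal D$. Let $h\in F$. It is algebraic over $\C(w_1,\ldots,w_r)$, so $\partial h/\partial w_j=0$ for $j>r$. Since $\partial h/\partial w_j\in\tE$ for all $j$, the chain rule gives $\xi_{\alpha,i}h=\Tr(\alpha\,\partial h/\partial x_i)=0$. Thus $F\subset L$.

A derivation preserving $\tE$ commutes with each $\sigma$. So for $\beta\in L$ the element $\Nm\beta$ is killed by $\mathcal D$ and lies in $L\cap\tE$. The extension $\tE=E(w_{r+1},\ldots,w_s)$ of $E$ is purely transcendental, and the $\partial/\partial w_j$ with $j>r$ are its partial derivatives. Hence $\Nm\beta\in E\cap L=F$. The statement for polynomials follows by evaluating at integers.

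Each $\beta\in L$ is a root of $\Nm(T-\beta)\in F[T]$, and a field of constants is algebraically closed in $K$. This proves the last claim.
\end{proof}

\subsection{A zero estimate and the degree of a level set}

Let $\xi$ be a holomorphic vector field on an open set $\mathcal U\subset\C^s$. We say that $\xi$ has \emph{rational flow of degree at most $\delta$} if, near $\{0\}\times\mathcal U$,
\[
\exp(t\xi)\,v=\big(A_1(t,v),\ldots,A_s(t,v)\big)\big/A_0(t,v).
\]
Here the $A_j$ are polynomials in $t$ of degree at most $\delta$ with coefficients holomorphic on $\mathcal U$, and $A_0(0,v)$ has no zeros.

\begin{lem}[Zero estimate]\label{lem:zero}
Let $\Lambda\subset\mathcal U$ be a connected complex submanifold of dimension $e$. Consider finitely many vector fields on $\mathcal U$ that are tangent to $\Lambda$ and have rational flows of degree at most $\delta$. Assume that they and their iterated brackets span every tangent space of $\Lambda$. If $P$ is a polynomial of degree at most $a$ and $\ord_p(P|_\Lambda)>e\delta a$ at some $p\in\Lambda$, then $P|_\Lambda=0$.
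\end{lem}

\begin{proof}
Let $\xi$ be one of the fields. We first show that, for $(t,p_1)$ near $(0,p)$ in $\C\times\Lambda$,
\begin{equation}\label{eq:drop}
\ord_{\exp(t\xi)p_1}(P|_\Lambda)\geqslant\ord_{p_1}(P|_\Lambda)-\delta a .
\end{equation}
For $v\in\Lambda$, write
\[
\Phi(t,v)=A_0(t,v)^a\,P(\exp(t\xi)v)=\sum_{j=0}^{\delta a}\Phi_j(v)\,t^j .
\]
If $P|_\Lambda$ vanishes at $p_1$ to order at least $k$, then $\Phi$ vanishes at $(0,p_1)$ to order at least $k$. So $\Phi_j$ vanishes at $p_1$ to order at least $k-j$. For each fixed $t$, the function $\Phi(t,\cdot)$ therefore vanishes at $p_1$ to order at least $k-\delta a$. Since $A_0\neq0$ and $\exp(t\xi)$ is a local biholomorphism of $\Lambda$, this gives~\eqref{eq:drop}.

Next we choose $\xi_1,\ldots,\xi_e$ among the fields so that, for each $j$, the map
\[
\Psi_j(t_1,\ldots,t_j)=\exp(t_j\xi_j)\cdots\exp(t_1\xi_1)\,p
\]
has generic rank $j$ on a small polydisc around $0$. Suppose this holds for some $j<e$, starting from $j=0$. Near a point of full rank, the image of $\Psi_j$ is a $j$-dimensional submanifold. If all the fields were tangent to it, so would be their brackets, contrary to the assumption. So for one of the fields, which we call $\xi_{j+1}$, the holomorphic multivector
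\[
\frac{\partial\Psi_j}{\partial t_1}\wedge\dots\wedge\frac{\partial\Psi_j}{\partial t_j}\wedge\xi_{j+1}(\Psi_j)
\]
is not identically zero. It is then not identically zero on any smaller polydisc, and $\Psi_{j+1}$ has generic rank $j+1$.

Applying~\eqref{eq:drop} $e$ times shows that $P$ vanishes on the image under $\Psi_e$ of a small polydisc. This image contains a nonempty open subset of $\Lambda$, so $P|_\Lambda=0$.
\end{proof}

Let $Z\subset\A^s$ be the locus of $\bar z$ over $L$. Because $L$ is algebraically closed in $K$, the variety $Z$ is geometrically irreducible. By Lemma~\ref{lem:lie}, it is a component of the generic level set of the identifiable functions.

\begin{prop}\label{prop:leaf}
We have $\dim Z=e$ and $\deg Z\leqslant e^e\delta^s\leqslant\Delta$. In particular, $\g=\Der(K/L)$.
\end{prop}

\begin{proof}
Fix $a$, and let $\varphi_1,\ldots,\varphi_k$ be monomials in $\bar w$ of degree at most $a$ that are linearly independent over $L$. We claim that
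\begin{equation}\label{eq:hilb}
k\leqslant\binom{e\delta a+e}{e}.
\end{equation}
By Lemma~\ref{lem:wr}, there are compositions $\theta_1,\ldots,\theta_k$ of elements of $\mathcal D$ with $\det(\theta_i\varphi_j)\neq0$.

Take a complex variety whose function field is the compositum of the fields $\sigma(K)$. By Lemma~\ref{lem:lie}, we can select $e$ elements of $\Xi$ or iterated brackets of them that form a basis of $\overline K\otimes\g$. On a small neighborhood of a general point $p$ of this variety, the following hold:
\begin{itemize}[itemsep=0pt]
\item $\bar w$ and each $\sigma\bar z$ are coordinate systems, and $P_0(\sigma\bar z)$ has no zeros;
\item the elements of $\Xi$ and $\mathcal D$ are holomorphic, and $\det(\theta_i\varphi_j)$ has no zeros;
\item the selected basis spans an involutive distribution of rank $e$ containing $\Xi$ and $\mathcal D$.
\end{itemize}
We use $\bar w$ to identify this neighborhood with an open set $\mathcal U\subset\C^s$. Let $\Lambda$ be a local leaf of the distribution through $p$.

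The flow of $\partial/\partial w_j$ is a translation. Since $\sigma$ fixes $\bar w$, we have $w_j=P_j(\sigma\bar z)/P_0(\sigma\bar z)$. Thus $\xi_i^\sigma$ is the coordinate field of $\sigma x_i$ in the coordinates $\sigma\bar z$. Its flow is obtained by replacing $\sigma x_i$ with $\sigma x_i+t$ in these quotients. So all elements of $\Xi$ have rational flows of degree at most $\delta$, and Lemma~\ref{lem:zero} applies.

The operators $\theta_i$ are tangent to $\Lambda$, so the restrictions $\varphi_j|_\Lambda$ are linearly independent over $\C$. By Lemma~\ref{lem:zero}, their jets of order $e\delta a$ at $p$ are linearly independent as well. This proves~\eqref{eq:hilb}.

Let $V$ be the locus of $\bar w$ over $L$. Then $\dim V=\dim Z=\dim_K\Der(K/L)\geqslant e$. Inequality~\eqref{eq:hilb} bounds the affine Hilbert function of $V$, whose leading term is $\deg V\cdot a^{\dim V}/(\dim V)!$. Hence $\dim V=e$ and $\deg V\leqslant(e\delta)^e$.

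The map $\bar X\mapsto\bar w(\bar X)$ is \'etale at $\bar z$, so $Z$ is a component of the closure of the preimage of $V$. A generic affine subspace $H$ of dimension $s-e$ meets $Z$ in $\deg Z$ points, none of which lies on another component or on $\{P_0=0\}$. These points give isolated points of the intersection of $\A^s\times V$ with the closure of the graph of $\bar w|_H$. By~\ref{f:img}, that graph has degree at most $\delta^{s-e}$. By~\ref{f:bez}, $\deg Z\leqslant\delta^{s-e}(e\delta)^e$.
\end{proof}

\subsection{Explicit generators}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Fix a finite generating set of $F$. We require the following of $\bar\pi=(\pi_1,\ldots,\pi_e)$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The map $\bar\pi\colon Z\to\A^e$ is finite.
\item No denominator of the fixed generators vanishes on $S=Z\cap\{\bar\pi(\bar X)=0\}$.
\item The tuple $(\pi_2,\ldots,\pi_e)$ lies in the open set given for $Z$ by~\ref{f:ber}.
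\end{enumerate}
Each condition holds on a nonempty open set defined over $\overline L$: the first by Noether normalization, and the second because the denominators cut $Z$ in dimension less than $e$. A nonzero polynomial over $\overline L$ is nonzero at generic complex points, so generic complex forms satisfy all three conditions.

By~(i), $\bar\pi$ is a transcendence basis of $K$ over $L$, and $S$ is nonempty and finite. By~\ref{f:bez}, $|S|\leqslant\Delta$. Since $\g=\Der(K/L)$, the derivation $\partial$ exists and is unique.

\emph{The polynomials $q_c$.} The element $\lambda_c$ is integral over $L[\bar\pi]$. Its minimal polynomial is therefore a polynomial $R_c(Y_1,\ldots,Y_e,T)$ over $L$, monic in $T$, evaluated at $\bar Y=\bar\pi$. It is irreducible over $\overline L$, and the finite map $(\bar\pi,\lambda_c)$ sends $Z$ onto $\{R_c=0\}$. So $\deg R_c\leqslant\Delta$ by~\ref{f:img}, and the set of roots of $R_c(0,T)$ is $\lambda_c(S)$.

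Put $\gamma_i=\pi_i/\pi_1\in K$ and
\[
q(Y,T)=R_c(Y,\gamma_2Y,\ldots,\gamma_eY,T).
\]
We have $\partial\gamma_i=0$, so the coefficients of $q$ are constants of $\partial$. Also $q(\pi_1,\lambda_c)=0$.

The elements $\gamma_2,\ldots,\gamma_e$ are algebraically independent over $\overline L$. So the forms $\pi_i(\bar X)-\gamma_i\pi_1(\bar X)$, $i\geqslant2$, lie in the open set of~(iii), because their specializations at $\gamma_i=0$ do. These forms therefore cut $Z$ in a curve that is irreducible over $\overline K$. The plane curve $\{q=0\}$ is its image, so $q$ is a constant times a power of an irreducible polynomial. Since
\[
\frac{\partial q}{\partial T}(\pi_1,\lambda_c)=\frac{\partial R_c}{\partial T}(\bar\pi,\lambda_c)\neq0,
\]
the polynomial $q$ is itself irreducible.

As $\partial\pi_1\neq0$, the element $\pi_1$ is transcendental over the constants of $\partial$. Hence every polynomial relation between $\pi_1$ and $\lambda_c$ over these constants is a multiple of $q$. By Lemma~\ref{lem:wr}, the Wronskian of Section~\ref{sec:prep} first becomes singular at $d=\deg q\leqslant\Delta$, and its kernel is then spanned by $q$. Thus $q_c=q$ and $q_c(0,T)=R_c(0,T)\in L[T]$.

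\emph{The generated field.} Let $F_0$ be generated over $\C$ by the coefficients of all the $\rho_c$. Lemma~\ref{lem:lie} gives $F_0\subset F$. Extend each $\sigma$ to an automorphism of $\overline K$, and put $\widetilde S=\bigcup_\sigma\sigma(S)$. This set has at most $\nu\Delta$ points, and the set of roots of $\rho_c$ is $\lambda_c(\widetilde S)$.

Let $h=a/b$ be one of the fixed generators of $F$. The polynomial $a(\bar X)-h\,b(\bar X)$ has coefficients in $L$ and vanishes at $\bar z$, so it vanishes on $Z$. By~(ii), $h(p)=h$ for $p\in S$. Each $\sigma$ fixes $\C$ and $h$, so $h(p)=h$ for all $p\in\widetilde S$.

Let $\tau$ be an automorphism of $\overline K$ over $F_0$, and let $p\in\widetilde S$. Then $\lambda_c(\tau p)\in\lambda_c(\widetilde S)$ for every $c$. For a point $p'\neq\tau p$, the equality $\lambda_c(\tau p)=\lambda_c(p')$ holds for at most $s-1$ values of $c$. There are more than $(s-1)\nu\Delta$ values of $c$, so $\tau p\in\widetilde S$. Therefore
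\[
\tau h=\tau(h(p))=h(\tau p)=h .
\]
The fixed field of all such $\tau$ is $F_0$. Hence $h\in F_0$, and $F=F_0$.
\end{proof}

\subsection{Degrees of the generators}

\begin{lem}\label{lem:norm}
If $\alpha\in K$ has degree at most $d$, then $\Tr\alpha$ and $\Nm\alpha$ have degree at most $s\nu d(2\delta)^s$.
\end{lem}

\begin{proof}
Fix $i$, and let $k\subset\overline K$ be the algebraic closure of $\C(z_j\mid j\neq i)$. For $\beta\in\overline K$, take a finite extension $M$ of $k(z_i)$ containing $\beta$. Let $\hgt\beta$ be the number of poles of $\beta$, with multiplicities, on the smooth projective curve of $M/k$, divided by $[M:k(z_i)]$. This number does not depend on $M$. The height of a sum or of a product is at most the sum of the heights. For $\beta\in K$, the height is the degree of $\beta$ in $z_i$.

Consider the equations
\[
P_j(\bar X)P_0(\bar z)=P_0(\bar X)P_j(\bar z),\qquad 1\leqslant j\leqslant s,
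\]
over $k$, in the unknowns $z_i$ and $\bar X$. They hold at $(z_i,\sigma\bar z)$, where their Jacobian with respect to $\bar X$ is nonzero. So the locus of $(z_i,\sigma\bar z)$ over $k$ is a one-dimensional component of their zero set. By~\ref{f:bez}, its degree is at most $(2\delta)^s$.

On this curve, $\sigma\alpha=\alpha(\sigma\bar z)$ is a quotient of polynomials of degree at most $d$. Hence $\hgt(\sigma\alpha)\leqslant d(2\delta)^s$. It remains to sum over $\sigma$ and then over $i$.
\end{proof}

Call a quantity \emph{moderate} if it is at most $(sD)^{O(s)}$. The numbers $\nu$, $\Delta$, and $s^{O(s)}$ are moderate, and so is a product of boundedly many moderate quantities.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By the degree of a derivation we mean the degree of the tuple of its values on $\bar z$. Let a derivation have degree $\beta$, and write it as a polynomial derivation divided by a polynomial $b_0$. If a tuple of degree $d$ has denominator $b$, its $j$-th derivative can be written with denominator $b^{j+1}b_0^{2j}$. By induction, the derivatives of order at most $j$ form a tuple of degree $O((j+1)(d+\beta))$.

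By Cramer's rule, the $\partial/\partial w_j$ have moderate degree. As a basis of $K$ over $\tE$, take the first $\nu$ powers of a generic linear form in $\bar z$. Then the derivations~\eqref{eq:xi} have moderate degree by Lemma~\ref{lem:norm}.

A basis of $\g$ is obtained by appending at most $s$ brackets, and each of them multiplies the largest degree by at most an absolute constant. So this basis has moderate degree, and by Cramer's rule so does $\partial$.

The Wronskians have at most $\binom{\Delta+2}{2}$ rows and columns, so their entries form tuples of moderate degree. By Cramer's rule again, the coefficients of $q_c$ have moderate degree. The coefficients of $\rho_c$ are linear combinations, with rational coefficients, of the elements $\Nm(q_c(0,j))$ for $0\leqslant j\leqslant\nu\Delta$. They have moderate degree by Lemma~\ref{lem:norm}.

By Theorem~\ref{thm:formula}, $F$ thus has a moderate number of generators of moderate degree. Its transcendence degree is at most $\ell$. By the primitive element theorem, $\ell+1$ generic linear combinations of these generators also generate $F$, and they have moderate degree.
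\end{proof}

\section{Cost and probability of success of Algorithm~\ref{alg:main}}\label{app:cost}

\subsection{Cost for generic choices}\label{app:generic}

We use the following consequence of~\cite[Theorem~1]{GLS}. Let $k$ be a field of characteristic zero. Let $f_1,\ldots,f_s,g\in k[\bar X]$ have degree at most $d$ and be given by a program of length $m$. Assume that $f_1,\ldots,f_s$ is a reduced regular sequence on $\{g\neq0\}$. Then, in $(smd^s)^{O(1)}$ operations in $k$ and for generic auxiliary choices, one computes a squarefree $\chi_0\in k[T]$ and a tuple $\bar v\subset k[T]$ that maps the roots of $\chi_0$ bijectively onto $\{f_1=\dots=f_s=0,\ g\neq0\}$.

In Step~1, substitute for $\bar u$ a polynomial in $t$ with the chosen derivatives at $t=0$. Evaluate the program of $\Sigma$ modulo $t^{s+1}$ and the monomials in $\bar z$ of degree above $D$. Apply $\partial/\partial t+\sum f_i\,\partial/\partial x_i$ up to $s$ times, and set $t=0$. This is dense arithmetic with polynomials of degree $O(sD)$ in $\bar z$. Together with the linear algebra, it costs $\size(\Sigma)^{O(1)}$ times a moderate factor.

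In Step~2, apply the quoted result over $K$ to the polynomials $P_j(\bar X)-w_jP_0(\bar X)$. For $g$, take $P_0(\bar X)$ times their Jacobian determinant, which makes the sequence reduced and regular on $\{g\neq0\}$. Any solution with $P_0\neq0$ has coordinates algebraically independent over $\C$, since $\bar w$ does. So the solutions are exactly the conjugates of $\bar z$ over $\C(\bar w)$.

Let $\chi$ be the greatest common divisor of $\chi_0$ and the numerators of $\bar o(\bar v(T))-\bar o$. Then $\bar v$ maps the roots of $\chi$ onto the points $\sigma\bar z$. We can run the program of any $\alpha\in K$ in the algebra $K[T]/(\chi)$ on the input $\bar v$. All divisors are units, because the conjugates of a nonzero element are nonzero. The result takes the values $\sigma\alpha$ at the roots of $\chi$, so its multiplication matrix has trace $\Tr\alpha$ and determinant $\Nm\alpha$. Such a run multiplies the length of the program by a moderate factor.

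Step~3 uses one such run to obtain $\mathcal D$. It then has at most $s+1$ rounds. In each round we adjoin the partial derivatives of all nodes, which multiplies the length by $O(s)$, and perform $s^{O(1)}$ further operations. The total factor is moderate.

In Step~4, we compute the series $\bar z(t)=\sum_j\partial^j(\bar z)\,t^j/j!$ to order $\binom{\Delta+2}{2}$. Given $\bar z(t)$ modulo $t^j$, run the program for $\partial\bar z$ on it and integrate; this gives $\bar z(t)$ modulo $t^{j+1}$. The divisors have nonzero constant terms. The Wronskians are read off from products of these series, and their kernels are found by linear algebra. This multiplies the length by a moderate factor.

Step~5 uses one more run in $K[T]/(\chi)$, followed by interpolation in $T$. The results do not depend on $\bar x$, so the final substitution does not change them.

Only boundedly many moderate factors have occurred. Thus, for generic choices, the algorithm is correct and uses at most
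\[
\Theta=\size(\Sigma)^{O(1)}(sD)^{O(s)}
\]
operations and zero tests in $K$. We stop any run that exceeds this bound or divides by zero.

\subsection{Random choices}

\begin{lem}\label{lem:member}
Let $(\varphi,\bar\psi)$ be a tuple of degree at most $d$ of rational functions in $m$ variables, with $\varphi\in\C(\bar\psi)$. Then $\varphi=B_1(\bar\psi)/B_2(\bar\psi)$ for some polynomials $B_1,B_2$ of degree at most $d^m$.
\end{lem}

\begin{proof}
Write $\C(\bar\psi)=\C(\bar\psi_0,\theta)$, where $\bar\psi_0\subset\bar\psi$ is a transcendence basis and $\theta$ is a linear combination of $\bar\psi$. Let $c$ be an indeterminate and consider $\prod_\iota(T-\iota\theta-c\,\iota\varphi)$, where $\iota$ runs over the embeddings of $\C(\bar\psi)$ over $\C(\bar\psi_0)$. Multiply this product by the least common denominator in $\C[\bar\psi_0]$ of its coefficients.

The result $R(c;\bar\psi_0,T)$ is the irreducible relation between $\bar\psi_0$ and $\theta+c\varphi$ over $\C(c)$. By~\ref{f:img}, its degree in $(\bar\psi_0,T)$ is at most $d^m$. Differentiate $R(c;\bar\psi_0,\theta+c\varphi)=0$ with respect to $c$ at $c=0$. This gives $\varphi=-(\partial R/\partial c)/(\partial R/\partial T)$ at $(0;\bar\psi_0,\theta)$. The denominator is nonzero, since the $\iota\theta$ are distinct.
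\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\bar\omega$ list the at most $\Theta$ choices made by the algorithm. Running it with indeterminates $\bar\omega$ gives a program of length at most $\Theta$ in $(\bar z,\bar\omega)$, with outputs $\bar h(\bar\mu,\bar\omega)$. The rules for fractions write each node as a quotient of polynomials of degree at most $2^\Theta$. Let $\mathcal P$ be the set of those polynomials that are nonzero.

Let $k_0\subset\C$ be generated by the constants in the program of $\Sigma$. Choose complex lists $\bar\omega_1$ and $\bar\omega_2$ that satisfy the genericity conditions and are jointly algebraically independent over $k_0$. This can be done one choice at a time, because $\C$ is uncountable. Both runs follow the run with indeterminates. So both $\bar h_1=\bar h(\bar\mu,\bar\omega_1)$ and $\bar h(\bar\mu,\bar\omega_2)$ generate $F$, and $\bar h$ has moderate degree in $\bar\mu$.

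Membership in a field with given generators is a linear condition on the coefficients of a numerator and a denominator. Hence these two tuples already generate the same field over $k_0(\bar\omega_1,\bar\omega_2)$. Replacing $\bar\omega_2$ by indeterminates, we obtain
\[
\C(\bar\omega,\bar h)=\C(\bar\omega,\bar h_1).
\]
By Lemma~\ref{lem:member}, each entry of $\bar h$ can be expressed in $(\bar\omega,\bar h_1)$, and each entry of $\bar h_1$ in $(\bar\omega,\bar h)$, using polynomials of degree $2^{\Theta^{O(1)}}$. Add to $\mathcal P$ the denominators of $\bar h_1$ and the numerators of the resulting rational functions $B_2(\bar\psi)$.

Suppose no element of $\mathcal P$ vanishes at $(\bar z^*,\bar\omega^*)$. Then the run with choices $\bar\omega^*$ and test point $\bar z^*$ follows the run with indeterminates. All the expressions above specialize at $\bar\omega=\bar\omega^*$, so its output generates $\C(\bar h_1)=F$. Specialization does not increase degrees.

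The product of the elements of $\mathcal P$ has degree $2^{\Theta^{O(1)}}$. By the Schwartz--Zippel lemma~\cite{Schwartz}, it suffices to draw $\bar z^*$ and $\bar\omega^*$ as random integers of $\Theta^{O(1)}+\lceil\log_2(1/\varepsilon)\rceil$ bits. Forming them costs $\Theta^{O(1)}\log(1/\varepsilon)$ operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply part~(b) with $\varepsilon/2$. Let $h$ be one of the outputs and $d$ the moderate bound on its degree. Evaluate $h$ at $2\binom{d+\ell}{\ell}=(sD)^{O(s\ell)}$ random points $p$, and consider the linear equations $a(p)=h(p)b(p)$ for polynomials $a,b$ of degree at most $d$.

For generic points, the solutions are exactly the pairs with $a=hb$. This is ensured by the nonvanishing of one minor and of the divisors in the program, so the Schwartz--Zippel lemma applies as before. A nonzero solution of least degree is $h$ in lowest terms, and it is found by linear algebra.
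\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:me}]
The model $\Sigma_N$ has $Nn$ states, degree $ND$, and size polynomial in $N\size(\Sigma)$. Since $N\leqslant\ell+Nn$, Theorem~\ref{thm:main} gives the first claim.

For the second, compute generators of $F_{\ell+1}$, and for each $N\leqslant\ell$ test whether they lie in the observation field of $\Sigma_N$. In the notation of Section~\ref{sec:prep} for $\Sigma_N$, a function $h$ lies in $E$ if and only if its image in $K[T]/(\chi)$ is the scalar $h$ and $\partial h/\partial w_j=0$ for $j>r$. This test needs only Steps~1 and~2. Its answer is correct whenever the run follows the run with indeterminates, which we ensure as in the proof of Theorem~\ref{thm:main}(b). The cost follows from $\ell+(\ell+1)n\leqslant3n\ell$.
\end{proof}

\section{Tightness of the bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
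Fix $m$ with $1\leqslant m\leqslant\ell-1$, and name the parameters $a_1,\ldots,a_m,b,\eta_1,\ldots,\eta_{\ell-m-1}$. Put $k=s-m-1$ and
\[
(t_0,t_1,\ldots,t_k)=\big(1+a_1+\dots+a_m,\ \ x_1+\eta_1,\ldots,x_1+\eta_{\ell-m-1},\ \ x_2,\ldots,x_n,\ \ b\big).
\]
Consider the model
\begin{equation}\label{eq:lower}
\bar x'=0,\qquad y=x_1,\qquad y_i=t_i^{D-1}t_{i+1}\quad(0\leqslant i<k).
\end{equation}
Its observation field $E$ is generated by the outputs. Put $\kappa_i=(1-D)^i$ and $h=b/t_0^{\kappa_k}$. We claim that $F=\C(h)$.

Since $t_{i+1}/t_0^{\kappa_{i+1}}=y_i\,(t_i/t_0^{\kappa_i})^{1-D}$, induction on $i$ gives $h\in F$.

For the reverse inclusion, let $\xi$ be the derivation of $K$ over $\C$ with $\xi x_1=0$, $\xi a_j=0$ for $j\geqslant2$, and $\xi t_i=\kappa_it_i$ for all $i$. The derivations $\xi$ and $\partial_{a_j}-\partial_{a_1}$ kill $E$. So $F$ is killed by these, by all the $\partial_{x_i}$, and by their brackets. We have
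\[
[\partial_{x_1},\xi]=\sum_j\kappa_j\partial_{\eta_j},\qquad
\Big[\sum_j\kappa_j^i\partial_{\eta_j},\ \xi\Big]=\sum_j\kappa_j^{i+1}\partial_{\eta_j}.
\]
The $\kappa_j$ are distinct and nonzero because $D\geqslant3$. By the Vandermonde determinant, every $\partial_{\eta_j}$ kills $F$. Hence $F\subset\C(t_0,b)=\C(t_0,h)$. Since $\xi h=0$ and $\xi t_0=t_0$, it follows that $F=\C(h)$.

Put $d=(D-1)^k$ and write $h=A/B$, where $(A,B)$ is $(b,t_0^d)$ or $(bt_0^d,1)$ according to the sign of $\kappa_k$. A nonconstant element of $F$, in lowest terms, is $\Phi_1(A,B)/\Phi_2(A,B)$ for coprime binary forms $\Phi_1,\Phi_2$ of the same degree $j\geqslant1$. The products $A^iB^{j-i}$ have different degrees in $b$, so they do not cancel. By coprimality, each of $A^j$ and $B^j$ occurs in one of the two forms. So the numerator or the denominator contains all monomials of $t_0^{jd}$, multiplied by a power of $b$. It therefore has degree at least $d$ and at least $\binom{d+m}{m}$ monomials.

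For $D\geqslant s\geqslant3$, we have $D-1\geqslant(sD)^{1/4}$ and $s-2\geqslant s/3$. So taking $m=1$ proves~(a).

For~(b), take $m=\lfloor\ell/2\rfloor\geqslant\ell/3$. Then $k=n-1+\lceil\ell/2\rceil\geqslant\max(m,s/3)$. Since $D-1\geqslant\ell\geqslant2m$, we get $d\geqslant(2m)^m\geqslant m^2$. Therefore
\[
\binom{d+m}{m}\geqslant(d/m)^m\geqslant d^{m/2}\geqslant(D-1)^{s\ell/18}\geqslant(sD)^{s\ell/72}.\qedhere
\]
\end{proof}

\begin{rem}[One experiment versus many]
Take $n=m=1$ in~\eqref{eq:lower}. The input-output equations are $y'=0$ and the equations for the $y_i$ with $x_1$ replaced by $y$. Their coefficients have degree at most $D$, and they generate the multi-experiment identifiable functions by~\cite[Theorem~19]{OPPS21}. Yet every nonconstant function identifiable from one experiment has degree at least $(D-1)^{\ell-1}$. So the exponential dependence on $\ell$ in Theorem~\ref{thm:main}(a) is necessary even for one state and input-output equations of low degree.
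\end{rem}

\end{document}
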